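# Exact Dimension-Free Complexity Bounds for Second-Order Stationary Points: A Nested Subspaces Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the $O(\epsilon^{-3})$ complexity bound of Hallak and Teboulle's Two-Directions method can be improved. For an $L$-Lipschitz Hessian, an initial gap $\Delta$ and all small $\epsilon$, the method needs at most $\lceil 3L^2\Delta/(2\epsilon^3)\rceil-1$ iterations. We prove that in high dimension, on the whole space or on a large ball, no method can guarantee one iteration fewer. This covers randomized methods that use derivatives of every order and exact searches over subspaces of bounded dimension. An equally exact result holds for every unbounded concave modulus of continuity of the Hessian. We also determine, to within one oracle call, the dimension-free complexity of the standard unconstrained problem of finding a point with gradient norm at most $\eta$ and Hessian eigenvalues at least $-\sqrt{L\eta}$. It is $\lceil\frac32\Delta\sqrt L\,\eta^{-3/2}\rceil$ or one less. For randomized methods the exact lower bounds use exponential dimension, and the constant $3/2$ is approached in polynomial dimension.

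**Keywords:** second-order stationary points, oracle complexity, lower bounds, feasible direction methods, cubic regularization.

## 1 Introduction

We study the worst-case cost of approximately satisfying the second-order necessary optimality conditions of the problem

$$\inf\{f(x)\ :\ x\in C\},\tag{P}$$

where:

- $f:\mathbb R^n\to\mathbb R$ is of class $C^2$, and may be nonconvex.
- $C\subseteq\mathbb R^n$ is a closed convex set containing the starting point $x^0$.
- $f(x^0)-\inf_C f\le\Delta$ for a given $\Delta>0$.

Hallak and Teboulle [10] proposed the *Two-Directions (TD)* method for (P). Each iteration takes the better of a generic first-order step and an exact line search along a feasible direction of negative curvature. If the Hessian is $L$-Lipschitz and $\epsilon$ is small, their Theorem 4.2 bounds the number of iterations needed for accuracy $\epsilon$ by $16L^2\Delta/(9\epsilon^3)$.

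The literature on the optimality of such bounds mostly concerns $C=\mathbb R^n$, where one seeks an *$(\eta,\epsilon)$-point*:

$$\|\nabla f(x)\|\le\eta,\qquad\nabla^2f(x)\succeq-\epsilon I.$$

The customary choice is $\epsilon=\sqrt{L\eta}$; see [12]. Cubic regularization [14] finds such a point in $O(\Delta\sqrt L\eta^{-3/2}+\Delta L^2\epsilon^{-3})$ steps, and [6] gives examples of slow convergence for specific methods. The order $\eta^{-3/2}$ is necessary for all randomized methods [4]. The order $\epsilon^{-3}$ was shown to be necessary for zero-respecting methods in [1], and recently for all randomized methods, in polynomial dimension, in [7].

These lower bounds leave a constant factor undetermined, and they are stated for oracles that answer at single points. An exact minimax complexity is known in smooth convex minimization [9]. For second-order methods, the exact results closest to ours concern given methods on univariate functions [17]. We know of no earlier lower bound for second-order stationarity that applies to all methods and has a sharp constant.

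Our aim is to remove the constant factor. For an $L$-Lipschitz Hessian, put

$$N=\Big\lceil\frac{3L^2\Delta}{2\epsilon^3}\Big\rceil-1.$$

For small $\epsilon$ the TD method succeeds by iteration $N$. Our main result is that in high dimension, on $\mathbb R^n$ or on a large ball, no randomized method can guarantee success by iteration $N-1$ with any fixed positive probability. This remains true if each iteration reveals $f$ and all its derivatives on an entire subspace of bounded dimension.

Two features of the TD method, the exact line search and the absence of $L$ from its steps, make it exactly optimal for all unbounded concave moduli of continuity of the Hessian at once, again for small $\epsilon$. On $\mathbb R^n$, a two-sided line search gives the corresponding result for the third derivative. We also show that cubic regularization with one final correction returns an $(\eta,\epsilon)$-point after at most $N+1$ oracle calls whenever $\eta\ge\epsilon^2/L$. This range includes the customary choice, whose dimension-free complexity is therefore $N$ or $N+1$.

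The hard functions of [1, 4, 7] are chains, in which moving along one hidden direction switches on the next, and the switching costs a constant factor. In our function all negative curvature is present at the starting point. It is isotropic there, so it does not reveal a hidden sequence of nested subspaces. Each query uncovers only one of them, and each subspace accounts for essentially the decrease that one TD step guarantees.

**Paper Outline.** Section 2 fixes the measures, the smoothness classes and the oracle model. Section 3 proves the upper bounds. Section 4 constructs the hard function and derives the exact complexities. Section 5 treats polynomial dimension and gives a deterministic lower bound for cubic polynomials under constraints.

## 2 Preliminaries

Write $f'(x;d)=\langle\nabla f(x),d\rangle$ and $f''(x;d)=\langle d,\nabla^2f(x)d\rangle$. The second-order measure of [10] is

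$$Q(x)=-\min\{f''(x;d)\ :\ f'(x;d)\le0,\ x+d\in C,\ \|d\|\le1\}.\tag{2.1}$$

We have set the radius $r$ of [10] to $1$; other radii follow by rescaling. If $C=\mathbb R^n$, then $Q(x)\le\epsilon$ is equivalent to $\nabla^2f(x)\succeq-\epsilon I$.

The first-order step is a point-to-set map $\mathcal M$ from $C$ to $C$. As in [10], let $S(x)=\operatorname{dist}(x,\mathcal M(x))$ and $\mathcal E(x)=\max\{S(x),Q(x)\}$.

**Assumption 1.** *For some $\gamma>0$, we have $f(x)-f(y)\ge\gamma\|x-y\|^2$ whenever $x\in C$ and $y\in\mathcal M(x)$.*

If $\nabla f$ is $L_1$-Lipschitz, the projected gradient step with step-size $1/L_1$ satisfies Assumption 1 with $\gamma=L_1/2$.

The norm of a symmetric $k$-linear form $A$ is $\max_{\|u\|=1}|A[u]^k|$. By Banach's theorem [3], this equals the maximum of $|A[u_1,\dots,u_k]|$ over all unit vectors. A *modulus* is a continuous, concave, unbounded function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Such a function is strictly increasing. Fix a modulus $\omega$ and an order $p\in\{2,3\}$.

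**Assumption 2.** *The function $f$ is of class $C^p$, and $\|D^pf(x)-D^pf(y)\|\le\omega(\|x-y\|)$ for all $x,y\in C$.*

**Definition 2.1** (Gain). Let $w$ be the function on $[0,\infty)$ determined by

$$w^{(p)}(t)=\frac{\omega((p-1)t)}{p-1},\qquad w(0)=\dots=w^{(p-1)}(0)=0.$$

For $\epsilon>0$, set

$$G=\max_{t\ge0}\Big\{\frac\epsilon2t^2-w(t)\Big\},\qquad N=\Big\lceil\frac\Delta G\Big\rceil-1.$$

Both $w''(t)$ and its mean $w'(t)/t$ increase strictly from $0$ to $\infty$. Hence $G>0$, the maximizer $t_\epsilon$ is the unique positive solution of $w'(t)=\epsilon t$, and

$$NG<\Delta\le(N+1)G.\tag{2.2}$$

Concavity of $\omega$ makes $w''(t)/t^{p-1}$ nonincreasing, so $w'(t)\ge tw''(t)/p$. Therefore

$$\epsilon<w''(t_\epsilon)\le p\epsilon.\tag{2.3}$$

**Example 2.1.** The most common classes give the following values.

| $p$ | $\omega(t)$ | $t_\epsilon$ | $G$ |
|---|---|---|---|
| 2 | $Lt$ | $2\epsilon/L$ | $2\epsilon^3/(3L^2)$ |
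| 2 | $Lt^\alpha$, $0<\alpha\le1$ | $((1+\alpha)\epsilon/L)^{1/\alpha}$ | $\alpha\epsilon t_\epsilon^2/(4+2\alpha)$ |
| 3 | $Lt$ | $\sqrt{6\epsilon/L}$ | $3\epsilon^2/(2L)$ |

An exact line search uses more than local information at one point, so we enlarge the local oracle model of [13].

**Definition 2.2** (Subspace method). Let $b\ge1$ be an integer. In round $k=0,1,\dots$, a *$b$-subspace method* selects a linear subspace $E_k\subseteq\mathbb R^n$ of dimension at most $b$ and receives a reply. The reply may be any information that is the same for any two $C^2$ functions that coincide on an open set containing $E_k$. The subspace $E_k$ is a measurable function of a random seed and the earlier replies. The method *reaches* a point by round $k$ if that point lies in $E_0\cup\dots\cup E_k$.

A reply may thus contain the values and all existing derivatives of $f$ at every point of $E_k$. Methods that query one point per round are $1$-subspace methods.

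## 3 Two Methods for Second-Order Optimality

### 3.1 The Two-Directions Method

**Algorithm 1:** TD method [10]

**Input.** $x^0\in C$ and a map $\mathcal M$.

**General step.**

1. Choose $y^k\in\mathcal M(x^k)$.
2. Choose a minimizer $u^k$ in (2.1) at $x^k$, and $q_k\in\operatorname{argmin}_{q\in[0,1]}f(x^k+qu^k)$.
3. Let $x^{k+1}$ be whichever of $y^k$ and $x^k+q_ku^k$ has the smaller value of $f$.

For $C=\mathbb R^n$, the *two-sided* TD method searches over $q\in[-1,1]$ instead.

The next bound is elementary. The decrease $2\epsilon^3/(3L^2)$ of a negative curvature step is known in the unconstrained case [8], as is the use of both signs to cancel the cubic term [18].

**Theorem 3.1** (Complexity of the TD method). *Suppose that Assumptions 1 and 2 hold and that $t_\epsilon\le1$. If $p=2$, let $\{x^k\}$ be generated by the TD method. If $p=3$, let $C=\mathbb R^n$ and use the two-sided method. Then some $k\le N$ satisfies*

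$$Q(x^k)\le\epsilon\qquad\text{and}\qquad\gamma S(x^k)^2\le G.$$

*In particular, $\min_{k\le N}\mathcal E(x^k)\le\epsilon$ if also $G\le\gamma\epsilon^2$.*

*Proof.* Let $\phi(t)=f(x^k+tu^k)$, so that $\phi'(0)\le0$ and $\phi''(0)=-Q(x^k)$. If $p=2$, then $\phi''(t)\le\phi''(0)+\omega(t)$ on $[0,1]$. If $p=3$, the even part $(\phi(t)+\phi(-t))/2$ has zero slope at $0$, and its third derivative is at most $\omega(2t)/2$ for $t\ge0$. In both cases, integration and the exact line search give

$$f(x^k)-f(x^{k+1})\ge\tfrac12Q(x^k)t_\epsilon^2-w(t_\epsilon).$$

Step 3 also gives $f(x^k)-f(x^{k+1})\ge\gamma S(x^k)^2$. Hence an iteration at which either asserted inequality fails decreases $f$ by more than $G$. By (2.2), this cannot happen for all $k=0,\dots,N$. □

**Remark 3.1.** (i) For $p=2$, (2.3) and concavity give $t_\epsilon=O(\epsilon)$ and $G=O(\epsilon^3)$. The conditions $t_\epsilon\le1$ and $G\le\gamma\epsilon^2$ therefore hold for all small $\epsilon$.

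(ii) With a known set $C$ and the projected gradient step, both versions of TD are $3$-subspace methods that reach $x^k$ by round $k$. Take $E_0=\operatorname{span}\{x^0\}$ and $E_{k+1}=\operatorname{span}\{x^k,y^k,u^k\}$.

(iii) All our results concern finite accuracy. We do not use the continuity of $Q$ asserted in [10, Lemma 4.3], which can fail under constraints [15, Remark 2.4].

### 3.2 Cubic Regularization with a Final Correction

In this subsection $C=\mathbb R^n$, $p=2$ and $\omega(t)=Lt$. The gradient need not be Lipschitz. Steps 1 and 2 below are the cubic regularization step of [14].

**Algorithm 2:** Corrected cubic regularization

**Input.** $x^0\in\mathbb R^n$, $L>0$ and $\epsilon>0$.

**General step.**

1. With $g=\nabla f(x^k)$ and $H=\nabla^2f(x^k)$, compute a global minimizer $\bar s$ of
$$m(s)=\langle g,s\rangle+\tfrac12\langle s,Hs\rangle+\tfrac L6\|s\|^3.$$
2. If $m(\bar s)<-G$, set $x^{k+1}=x^k+\bar s$ and repeat.
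3. Otherwise let $\sigma=L\|\bar s\|/(2\epsilon)$. If $\sigma=1$, return $x^k$. If not, return
$$x^k-\big(H+\epsilon(\sigma+\kappa)I\big)^{-1}g,\qquad\text{where }\kappa=\frac{1+\sigma+\sigma^2}{3(1-\sigma)}.$$

**Theorem 3.2** (Complexity of the corrected method). *If the Hessian is $L$-Lipschitz on $\mathbb R^n$, Algorithm 2 is well defined and returns an $(\epsilon^2/L,\epsilon)$-point after at most $N+1$ evaluations of $(\nabla f,\nabla^2f)$.*

*Proof.* Replacing $f(x)$ by $L^2\epsilon^{-3}f(\epsilon x/L)$, we may assume that $L=\epsilon=1$ and $G=2/3$. Since $f(x^k+s)\le f(x^k)+m(s)$, each move in Step 2 decreases $f$ by more than $G$. There are thus at most $N$ such moves.

Consider Step 3, where $\sigma=\|\bar s\|/2$, and let $A=H+\sigma I$. A global minimizer of the cubic model satisfies $A\bar s=-g$ and $A\succeq0$ [5, Theorem 3.1]. Substituting into $m$ gives

$$\tfrac12\langle\bar s,A\bar s\rangle+\tfrac23\sigma^3=-m(\bar s)\le\tfrac23.\tag{3.1}$$

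Hence $\sigma\le1$. If $\sigma=1$, then $A\bar s=0$, so $g=0$ and $H\succeq-I$, as required.

If $\sigma<1$, then $\kappa>0$ and the output is $x^k+s$ with $s=(A+\kappa I)^{-1}A\bar s$. Every eigenvalue $\alpha\ge0$ of $A$ satisfies $\alpha^2/(\alpha+\kappa)^2\le\alpha/(4\kappa)$. Together with (3.1), this yields

$$\|s\|^2\le\frac{\langle\bar s,A\bar s\rangle}{4\kappa}\le\frac{1-\sigma^3}{3\kappa}=(1-\sigma)^2.$$

Consequently $\nabla^2f(x^k+s)\succeq H-\|s\|I\succeq-I$. Finally, $g+Hs=-(\sigma+\kappa)s$, and so

$$\|\nabla f(x^k+s)\|\le(\sigma+\kappa)(1-\sigma)+\tfrac12(1-\sigma)^2=1-\tfrac16(1-\sigma)^2\le1.\qquad\square$$

## 4 Analysis of the Worst Case

### 4.1 Building Blocks

Throughout this section $x^0=0$. The parameters $p,\omega,\epsilon,\Delta$ and $\eta\in(0,\infty)$ are fixed, with $N\ge1$.

We first show that passing from a univariate function to a radial one loses nothing in the relevant constants. For integer powers of the norm, compare [16].

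**Lemma 4.1** (Radial functions). *Let $\psi\in C^p([0,\infty))$ vanish near $0$, and let $\Psi(x)=\psi(\|x\|)$ on $\mathbb R^n$.*

*(i) If $\psi^{(p)}$ is $\alpha$-Lipschitz, then so is $D^p\Psi$.*

*(ii) If $0\le\psi^{(p)}\le\alpha/(p-1)$, then $\|D^p\Psi(x)-D^p\Psi(y)\|\le\alpha$ for all $x,y$.*

*(iii) If $\psi^{(p)}=w^{(p)}\circ\varphi$, where $\varphi\ge0$ is $1$-Lipschitz and vanishes near $0$, then $\Psi$ satisfies Assumption 2 on $\mathbb R^n$.*

*Proof.* Let $\|u\|=1$, $t=\|x\|>0$, $z=\langle x,u\rangle/t$ and $\xi=(\psi'/t)'$. Along $u$, the derivatives of $t$ and $z$ are $z$ and $(1-z^2)/t$. As far as the smoothness of $\psi$ permits, differentiation gives

$$\begin{aligned}
D^2\Psi(x)[u]^2&=\psi''z^2+(\psi'/t)(1-z^2),\\
D^3\Psi(x)[u]^3&=\psi'''z^3+3\xi z(1-z^2),\\
D^4\Psi(x)[u]^4&=\psi^{(4)}z^4+6\xi'z^2(1-z^2)+3(\xi/t)(1-z^2)^2,
\end{aligned}\tag{4.1}$$

where

$$\xi(t)=\frac1{t^2}\int_0^ts\,\psi'''(s)\,ds=\int_0^t\frac{t^2-s^2}{2t^2}\psi^{(4)}(s)\,ds,\qquad\xi'(t)=\frac1{t^3}\int_0^ts^2\psi^{(4)}(s)\,ds.$$

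Thus $|\xi|\le\frac12\sup|\psi'''|$, while $|\xi/t|$ and $|\xi'|$ are at most $\frac13\sup|\psi^{(4)}|$. For $|z|\le1$ we have

$$|z|^3+\tfrac32|z|(1-z^2)\le1,\qquad z^4+2z^2(1-z^2)+(1-z^2)^2=1.$$

It follows that

$$\|D^k\Psi(x)\|\le\sup|\psi^{(k)}|,\qquad k=3,4.\tag{4.2}$$

(i) For smooth $\psi$, use (4.2) with $k=p+1$ and Banach's theorem. In general, mollify $\psi^{(p)}$. This preserves its Lipschitz bound and its vanishing near $0$, and by (4.1) the corresponding derivatives $D^p\Psi$ converge pointwise.

(ii) If $p=2$, then (4.1) gives $0\preceq\nabla^2\Psi\preceq\alpha I$. If $p=3$, then (4.2) gives $\|D^3\Psi\|\le\alpha/2$.

(iii) Fix $s=\|x-y\|>0$. Let $\alpha_1\ge0$ be a supergradient of $\omega$ at $s$, and put

$$\alpha_0=\omega(s)-\alpha_1s,\qquad\omega_0(t)=\omega(\min\{t,s\})-\alpha_1\min\{t,s\},\qquad\omega_1=\omega-\omega_0.$$

By concavity, $0\le\omega_0\le\alpha_0$ and $\omega_1$ is $\alpha_1$-Lipschitz. Write $\psi=\psi_0+\psi_1$, where $\psi_i$ vanishes near $0$ and $\psi_i^{(p)}=\omega_i((p-1)\varphi)/(p-1)$. Applying (ii) to $\psi_0$ and (i) to $\psi_1$ gives

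$$\|D^p\Psi(x)-D^p\Psi(y)\|\le\alpha_0+\alpha_1s=\omega(s).\qquad\square$$

Next we make the extremal function $w(t)-\epsilon t^2/2$ exactly quadratic near $0$ and near infinity, at an arbitrarily small cost.

**Lemma 4.2** (Profile). *For every $G'>G$ there are $\lambda>\epsilon$, $a>0$, $\delta>0$, $\theta\in(0,1)$ and $\zeta\in C^p([0,\infty))$ such that $\mu:=a+\lambda\le6\epsilon$ and:*

*(i) $\zeta(t)=\mu t^2/2$ on $[0,\delta]$, $0\le\zeta''\le\mu$ everywhere, and $\zeta''=0$ on $[3t_\epsilon,\infty)$.*

*(ii) $at^2/2-\zeta(t)\ge-G'$ for all $t\ge0$.*

*(iii) The function $x\mapsto\zeta(\|x\|)$ satisfies Assumption 2 with modulus $\theta\omega$. Its Hessian lies between $0$ and $\mu I$, and its derivatives of orders $1,\dots,p$ are bounded independently of $n$.*

*Proof.* For $\delta\in[0,t_\epsilon]$, define

$$\varphi(t)=\begin{cases}\min\{(t-\delta)_+,\ t_\epsilon\},&p=2,\\ \min\{(t-\delta)_+,\ (2t_\epsilon+\delta-t)_+\},&p=3.\end{cases}$$

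Let $\psi^{(p)}=w^{(p)}\circ\varphi$, with $\psi(0)=\dots=\psi^{(p-1)}(0)=0$. Then $\psi''$ is nondecreasing and equals $(p-1)w''(t_\epsilon)$ on $[3t_\epsilon,\infty)$. Set

$$\mu=\theta(p-1)w''(t_\epsilon),\qquad a=\mu-\lambda,\qquad\zeta(t)=\tfrac\mu2t^2-\theta\psi(t).$$

For $\delta>0$ and $0<\theta<1$, part (i) is immediate, and $\mu\le6\epsilon$ follows from (2.3). Part (iii) follows from (i), Lemma 4.1(iii), (4.1) and (4.2).

It remains to choose the parameters. Consider

$$h(t)=\tfrac a2t^2-\zeta(t)=\theta\psi(t)-\tfrac\lambda2t^2.$$

At $(\lambda,\theta,\delta)=(\epsilon,1,0)$ we have $h(t)=w(t)-\epsilon t^2/2$ on $[0,t_\epsilon]$. Also $h'(t_\epsilon)=0$, and $h''>0$ on $[t_\epsilon,\infty)$ by (2.3). Hence

$$\min_{[0,3t_\epsilon]}h=-G>-G',\qquad h'(3t_\epsilon)>0,\qquad a>0.$$

By continuity, the three strict inequalities persist for nearby parameters with $\lambda>\epsilon$, $\theta<1$ and $\delta>0$. Since $h''=a$ on $[3t_\epsilon,\infty)$, they imply (ii). □

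Apply Lemma 4.2 with $G'=\Delta/N$, which exceeds $G$ by (2.2). Consider nested subspaces

$$\mathbb R^n=V_0\supset V_1\supset\dots\supset V_N\supset V_{N+1}=\{0\},\qquad\dim V_N=2.$$

Let $\Pi_j$ be the orthogonal projector onto $V_j$, and let $P_j=\Pi_j-\Pi_{j+1}$. Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and put $\chi_R(x)=\chi(\|x\|/R)$. The hard function is

$$f(x)=\frac a2\|x\|^2-\chi_R(x)Z(x),\qquad Z(x)=\sum_{j=1}^N\zeta(\|P_jx\|).\tag{4.3}$$

The cutoff makes distant queries useless, as does the radial wall in [7].

**Lemma 4.3** (The hard function). *There is $R_0$, independent of $n$ and of the subspaces, such that the following hold for all $R\ge R_0$.*

*(i) The function (4.3) satisfies Assumption 2 on $\mathbb R^n$, $\|\nabla^2f\|\le6\epsilon$, and $f(0)-\inf_{\mathbb R^n}f\le\Delta$.*

*(ii) If $\|x\|\ge R/2$, then $\langle\nabla f(x),x\rangle>\eta\|x\|$.*

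*(iii) If $\|x\|\le R$ and $\|\Pi_Nx\|<\delta$, then $Q(x)>\epsilon$, both for $C=\mathbb R^n$ and for the ball $C=\mathcal B_R:=\{y:\|y\|\le R\}$.*

*Proof.* Let $R\ge2$. Below, $c$ denotes constants independent of $R$, $n$ and the subspaces.

(i) Since $Z\ge0$, Lemma 4.2(ii) gives $f(x)\ge\frac a2\|x\|^2-Z(x)\ge-NG'=-\Delta$. Also $f(0)=0$.

For a unit vector $u$ we have $\sum_j\|P_ju\|^p\le\sum_j\|P_ju\|^2\le1$. Hence $D^pZ$ has modulus $\theta\omega$, and $0\preceq\nabla^2Z\preceq\mu I$. Moreover,

$$|Z(x)|\le c\|x\|,\qquad\|D^iZ\|\le c\quad(1\le i\le p),\qquad\|D^i\chi_R\|\le cR^{-i}\quad(1\le i\le p+1).\tag{4.4}$$

The last bound does not depend on $n$, since $D^i\chi_R(x)[u]^i$ can be computed in a plane containing $0$, $x$ and $u$.

By the Leibniz rule, $D^p(\chi_RZ)=\chi_RD^pZ+B$, where every term of $B$ contains a derivative of $\chi_R$. These terms vanish for $\|x\|>3R$, so (4.4) gives $\|B\|\le c/R$ and $\|DB\|\le c/R$. With $s=\|x-y\|$, we obtain

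$$\|D^pf(x)-D^pf(y)\|\le\theta\omega(s)+c\min\{1,s/R\}\le\Big(\theta+\frac c{\omega(R)}\Big)\omega(s).$$

The last step uses the concavity and monotonicity of $\omega$. Since $\omega$ is unbounded, Assumption 2 holds for large $R$.

Similarly, $\nabla^2f$ is within $c/R$ of $aI-\chi_R\nabla^2Z$, whose eigenvalues lie in $[-\lambda,a]$. Since $\max\{a,\lambda\}<6\epsilon$, the Hessian bound holds for large $R$.

(ii) By (4.4), $\|\nabla f(x)-ax\|\le c$. It suffices to take $aR/2>c+\eta$.

(iii) It is enough to treat the ball, which has fewer feasible directions. Choose a unit vector $e\in V_N$ orthogonal to $x$. Near $x$ we have $\chi_R=1$, and the last term of $Z$ is quadratic. Thus $f'(x;e)=0$ and $\nabla^2f(x)e=-\lambda e$.

If $\|x\|\le R/2$, then $x+e\in\mathcal B_R$ and $Q(x)\ge\lambda$. Otherwise take the unit vector

$$d=\sqrt{1-R^{-2}}\;e-\frac x{R\|x\|}.$$

Then $\|x+d\|^2=\|x\|^2+1-2\|x\|/R\le R^2$, and $f'(x;d)\le0$ by (ii). Finally, $f''(x;d)\le-\lambda+\mu/R^2$, which is less than $-\epsilon$ for large $R$. □

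### 4.2 Exact Complexity

The proof of the lower bound compares the true run with a simulated one, a standard device for random hard instances; see, e.g., [4]. Hidden layers of rapidly decreasing size were used for set functions in [2].

**Theorem 4.1** (Lower bound). *Let $b\ge1$, $\beta\in(0,1)$ and $R\ge R_0$, and set*

$$K=\Big\lceil\frac{16NbR^2}{\beta\delta^2}\Big\rceil+1,\qquad n=2K^N.$$

*For every randomized $b$-subspace method on $\mathbb R^n$ there is a function $f$ with the properties in Lemma 4.3(i) such that, with probability at least $1-\beta$, the set $E_0\cup\dots\cup E_{N-1}$ contains*

*(i) no $(\eta,\epsilon)$-point, and*

*(ii) no point $x\in\mathcal B_R$ with $Q(x)\le\epsilon$ for $C=\mathcal B_R$.*

*For deterministic methods the same holds, with certainty, in dimension $n=bN+2$.*

*Proof.* Independently of the seed, choose $V_{k+1}$ uniformly among the subspaces of $V_k$ of dimension $\dim(V_k)/K$, for $k=0,\dots,N-1$. Let $f$ be given by (4.3). For $j=1,\dots,N$, define

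$$f_j(x)=\frac a2\|x\|^2-\chi_R(x)\Big(\sum_{i=1}^{j-1}\zeta(\|P_ix\|)+\frac\mu2\|\Pi_jx\|^2\Big).$$

This function depends only on $V_1,\dots,V_j$. By Lemma 4.2(i) and the identity $\|\Pi_jx\|^2=\sum_{i\ge j}\|P_ix\|^2$, it coincides with $f$ on the open set

$$U_j=\{x:\|\Pi_jx\|<\delta\}\cup\{x:\|x\|>3R\}.$$

Simulate the method, answering round $k$ according to $f_{k+1}$, and call the resulting subspaces $\tilde E_k$. Then $\tilde E_k$ is determined by the seed and $V_1,\dots,V_k$. Condition on these, and let $\{e_i\}$ be an orthonormal basis of $\tilde E_k$. The conditional expectation of $\Pi_{k+1}$ is $\Pi_k/K$, so

$$\mathbb E\max_{x\in\tilde E_k,\ \|x\|\le1}\|\Pi_{k+1}x\|^2\le\sum_i\mathbb E\|\Pi_{k+1}e_i\|^2\le\frac bK.$$

By Markov's inequality and a union bound, with probability at least $1-\beta$,

$$\|\Pi_{k+1}x\|\le\frac\delta{4R}\|x\|\qquad\text{for all }x\in\tilde E_k\text{ and }k=0,\dots,N-1.\tag{4.5}$$

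Suppose that (4.5) holds. Then $\tilde E_k\subseteq U_{k+1}$, so each simulated reply equals the reply for $f$. By induction, $E_k=\tilde E_k$ for all $k\le N-1$.

Let $x$ lie in one of these subspaces. If $\|x\|\le R$, then $\|\Pi_Nx\|<\delta$, and Lemma 4.3(iii) gives $Q(x)>\epsilon$. If $\|x\|>R$, then $x\notin\mathcal B_R$, and Lemma 4.3(ii) gives $\|\nabla f(x)\|>\eta$. Thus (i) and (ii) hold with probability at least $1-\beta$ over the subspaces and the seed. By Fubini's theorem, some fixed choice of subspaces has the same property over the seed alone.

For a deterministic method, choose $V_{k+1}\subseteq V_k\cap\tilde E_k^\perp$ of codimension $b$ in $V_k$. The left-hand side of (4.5) is then zero. □

Fix $b\ge3$ and $\beta\in(0,1)$. The *complexity* of a task is the least $k$ such that, in every dimension, some randomized $b$-subspace method reaches a solution by round $k$ with probability greater than $\beta$ on every instance.

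**Theorem 4.2** (Exact complexity). *Consider the instances that satisfy Assumption 2 and have initial gap at most $\Delta$. In (i) and (ii), assume also that $t_\epsilon\le1$ and restrict to $L_1$-Lipschitz gradients, where $L_1\ge6\epsilon$. Let TD use the projected gradient step with step-size $1/L_1$.*

*(i) Let $p=2$, $C=\mathcal B_R$ with $R\ge R_0$, and $2G\le L_1\epsilon^2$. The complexity of reaching $\mathcal E(x)\le\epsilon$ is exactly $N$, and the TD method attains it.*

*(ii) Let $C=\mathbb R^n$ and $\eta^2\ge2L_1G$. The complexity of reaching an $(\eta,\epsilon)$-point is exactly $N$. It is attained by the TD method if $p=2$, and by the two-sided TD method if $p=3$.*

*(iii) Let $p=2$, $\omega(t)=Lt$, $C=\mathbb R^n$ and $\eta\ge\epsilon^2/L$. The least number of oracle calls that suffices to output an $(\eta,\epsilon)$-point with probability greater than $\beta$, on every instance in every dimension, is $N$ or $N+1$. For $\epsilon=\sqrt{L\eta}$ this number is*

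$$\Big\lceil\tfrac32\Delta\sqrt L\,\eta^{-3/2}\Big\rceil\quad\text{or}\quad\Big\lceil\tfrac32\Delta\sqrt L\,\eta^{-3/2}\Big\rceil-1.$$

*Part (iii) holds both for the gradient–Hessian oracle and for subspace oracles.*

*Proof.* The lower bounds in (i) and (ii) follow from Theorem 4.1, since the hard function has a $6\epsilon$-Lipschitz gradient. The upper bounds follow from Theorem 3.1 and Remark 3.1(ii), with $\gamma=L_1/2$. For (ii), note that $\gamma S(x)^2=\|\nabla f(x)\|^2/(2L_1)$.

In (iii), Theorem 3.2 gives the upper bound. A method that makes at most $N-1$ calls uses only rounds $0,\dots,N-2$, and its output can be placed in $E_{N-1}$. Theorem 4.1(i) then applies. □

## 5 Extensions

### 5.1 Polynomial Dimension

For randomized methods, the dimension in Theorem 4.1 is exponential in $N$. To reduce it, we join many short copies of (4.3) by gates, in the manner of [4], and spread the cost of each gate over many rounds.

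**Theorem 5.1** (Sharp constant in polynomial dimension). *Let $p=2$, $\omega(t)=Lt$ and $\nu\in(0,1)$. There is $c_\nu$, depending only on $\nu$, with the following property. If $N\ge c_\nu$, $\eta>0$, $b\ge1$ and $\beta\in(0,1)$, then in some dimension*

$$n\le\big(c_\nu\,bN(1+\eta L/\epsilon^2)/\beta\big)^{c_\nu}$$

*every randomized $b$-subspace method has an instance with $L$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$ on which, with probability at least $1-\beta$, no $E_k$ with $k<(1-\nu)N$ contains an $(\eta,\epsilon)$-point.*

*Proof.* Rescale so that $L=\epsilon=1$, which replaces $\eta$ by $\eta L/\epsilon^2$. Constants $c$ now depend only on $\nu$.

*The function.* Take the profile constructed in Lemma 4.2 for $G'=(1+\nu/2)G$. Its second derivative $\mu-\theta\varphi$ is $\theta$-Lipschitz. Replace $\zeta'(t)$ by $\zeta'(t)\chi(t/t_1)$, with a large constant $t_1$. The new $\zeta$ is nonnegative, bounded and no larger than before. It is unchanged on $[0,\delta]$, and $\zeta''$ is still bounded and $\theta$-Lipschitz.

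Let $\ell\ge2$, $J=\lceil\ell^{5/2}\rceil$ and $T=\lfloor N/((1+\nu)J)\rfloor$. For an integer $K\ge2$, take mutually orthogonal subspaces $W_1,\dots,W_T$, each with a nested sequence

$$W_i=V_{i,1}\supset\dots\supset V_{i,J}\supset V_{i,J+1}=\{0\},\qquad\dim V_{i,j}=2K^{J-j}\quad(j\le J).$$

Define $\Pi_{i,j}$ and $P_{i,j}$ as before. Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $\Gamma_0\equiv1$ and

$$\Gamma_i(x)=\Gamma\Big(\frac{\|P_{i,J}x\|}{\ell\delta}\Big),\qquad Z_i(x)=\sum_{j<J}\zeta(\|P_{i,j}x\|)+\ell^2\zeta\Big(\frac{\|P_{i,J}x\|}\ell\Big),$$

$$Y=\sum_{i=1}^T\Gamma_{i-1}Z_i,\qquad f=\tfrac a2\|\cdot\|^2-\chi_RY.$$

*Smoothness and gap.* With $c$ independent of $\ell$, we have $\|D^k\Gamma_i\|\le c\ell^{-k}$ for $k\le3$, and

$$0\le Z_i\le c\ell^{5/2},\qquad\|\nabla Z_i\|\le c\ell^{5/4},\qquad\|\nabla^2Z_i\|\le c.$$

By Lemma 4.1(i), $\|D^3Z_i\|\le\theta$ almost everywhere. Let $u$ be a unit vector, let $u_i$ be its projection onto $W_i$, and put $u_0=0$. The Leibniz rule gives, almost everywhere,

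$$|D^3Y[u]^3|\le\sum_i\Big(\theta\|u_i\|^3+c\ell^{-1/2}(\|u_{i-1}\|+\|u_i\|)^3\Big)\le\theta+8c\ell^{-1/2}.$$

Fix $\ell$, depending only on $\nu$, so that this bound is below $1$ and $(J+\ell^2)G'\le(1+\nu)JG$. By Lemma 4.2(ii),

$$\inf f\ge-T(J+\ell^2)G'\ge-NG>-\Delta.$$

The function $Y$ and its first two derivatives are bounded by $cN$. Hence, for $R$ equal to a sufficiently large constant multiple of $N+\eta$, the Hessian of $f$ is $1$-Lipschitz and $\|\nabla f(x)\|>\eta$ whenever $\|x\|>R$.

*Curvature.* Suppose that $\|x\|\le R$ and $\|P_{T,J}x\|<\delta$. Let $i$ be the first index with $\|P_{i,J}x\|<\ell\delta$, so that $\Gamma_{i-1}(x)=1$. Choose a unit vector $e\in V_{i,J}$ orthogonal to $x$. Along $x+se$, only the factors $Z_i$ and $\Gamma_i$ of $Y$ can vary. At $s=0$, the first has second derivative $\mu$. The second has a minimum there and, if $i<T$, multiplies $Z_{i+1}\ge0$. Therefore $f''(x;e)\le a-\mu=-\lambda<-1$.

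*Information.* Let $n=2(K+1)TK^{J-1}$, and apply a uniformly random rotation to the whole family of subspaces. Label the first $TJ$ rounds by the pairs $(i,j)$ in lexicographic order. In the simulation, answer round $(i,j)$ with the function obtained by deleting the terms of $Y$ with index greater than $i$ and replacing $Z_i$ by

$$\sum_{j'<j}\zeta(\|P_{i,j'}x\|)+\tfrac\mu2\|\Pi_{i,j}x\|^2.$$

This function depends only on the subspaces up to $V_{i,j}$. It equals $f$ where $\|x\|>3R$, and also where the projection of $x$ onto

$$X_{i,j}=V_{i,j}\oplus W_{i+1}\oplus\dots\oplus W_T$$

has norm less than $\delta$, because $\Gamma_i,\dots,\Gamma_T$ vanish there.

Given the subspaces preceding $V_{i,j}$, the expected squared norm of the projection of a fixed unit vector onto $X_{i,j}$ is at most $2/K$. Every $X_{i,j}$ contains $V_{T,J}$. The proof of Theorem 4.1, with $K=\lceil32NbR^2/(\beta\delta^2)\rceil+1$, now shows that the first $TJ$ rounds contain no $(\eta,1)$-point with probability at least $1-\beta$.

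Finally, $TJ\ge N/(1+\nu)-J\ge(1-\nu)N$ for large $N$, and $n\le4NK^J$. □

### 5.2 Cubic Polynomials over a Cube

On $\mathbb R^n$, a Lipschitz third derivative lowers the order from $\epsilon^{-3}$ to $\epsilon^{-2}$, by Theorem 4.2(ii) and Example 2.1. For deterministic Hessian-based methods this gain disappears under constraints, if $C$ is accessible only through the two operations that TD uses. A related phenomenon for first-order stationarity was established in [11].

In this subsection, a call at $x\in\mathbb R^n$ returns $f(x)$, $\nabla f(x)$, $\nabla^2f(x)$ and the projection of $x$ onto $C$. If $x\in C$, it also returns a minimizer in (2.1), chosen by the oracle.

**Theorem 5.2** (Constrained cubic polynomials). *Let $N=\lceil3L^2\Delta/(2\epsilon^3)\rceil-1\ge2$. For every deterministic method that makes at most $N/2-1$ such calls, there are a rotated unit cube $C\subset\mathbb R^N$ with vertex $x^0=0$, a cubic polynomial $f$ with $L$-Lipschitz Hessian and $f(0)-\min_Cf\le\Delta$, and valid oracle replies, for which the output is infeasible or satisfies $Q>\epsilon$.*

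*Proof.* Choose $\lambda>\epsilon$ with $2N\lambda^3/(3L^2)\le\Delta$. For an orthonormal basis $v_1,\dots,v_N$, set

$$C=\{x:0\le\langle v_j,x\rangle\le1\text{ for all }j\},\qquad f(x)=-\frac\lambda2\|x\|^2+\frac L6\sum_j\langle v_j,x\rangle^3.$$

The Hessian $-\lambda I+L\sum_j\langle v_j,x\rangle v_jv_j^T$ is $L$-Lipschitz. On $C$, each coordinate contributes at least $-2\lambda^3/(3L^2)$ to $f$, which proves the bound on the gap.

We choose the basis during the run. Given a query $x$, add at most one vector to the current orthonormal system so that $x\in\operatorname{span}\{v_1,\dots,v_i\}$. The value, gradient, Hessian and projection at $x$ are then the same for every completion of the basis.

In (2.1), write $d=d'+d''$, with $d'$ in this span and $d''$ in the cone generated by the remaining basis vectors. The objective and the other constraints depend on $d''$ only through its norm. After fixing any $v_{i+1}$, we can therefore return a minimizer of the form $d'+sv_{i+1}$ that is valid for every completion.

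Each call fixes at most two vectors. We can thus complete the basis so that the output $x$ is orthogonal to $v_N$. If $x\in C$, then $x+v_N\in C$, $f'(x;v_N)=0$ and $f''(x;v_N)=-\lambda$. Hence $Q(x)>\epsilon$. □

**Remark 5.1.** Three questions are not settled here: the one-call gap in Theorem 4.2(iii), the exact complexity under a Lipschitz Hessian alone when $\eta<\epsilon^2/L$, and whether Theorem 5.2 extends to randomized methods or to a set $C$ that is known in advance.
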